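# Decoding Corrupted Semi-Algebraic Graphs with Short Coordinates in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Graph-based analysis of gene expression starts from a similarity graph in which many entries are wrong. Ben-Dor, Shamir and Yakhini showed how to remove independent errors when the true graph is a union of a few large cliques. Similarity, however, is seldom transitive. We consider true graphs in which each of the $n$ vertices has a hidden profile in $\mathbb Z^d$, with coordinates of polylogarithmic bit length, and adjacency is decided by a fixed Boolean combination of polynomial inequalities in the two profiles. Each pair is flipped independently with a fixed probability $\alpha<1/2$.

For every such rule and every $\varepsilon>0$ we give a quasi-polynomial time algorithm that, with high probability, gets all but $O(n^{3/2+\varepsilon})$ pairs right. The profiles may be placed adversarially, and the exponent $3/2$ depends on neither the dimension nor the rule. The algorithm also completes sign matrices of constant rank whose integer factors have polylogarithmic bit length. In any prescribed set of entries, $n^{1+\varepsilon}$ random noisy observations suffice to predict almost the whole set. Lower bounds for low-degree polynomials, and for polynomial time under the planted clique conjecture, give evidence that these rates cannot be substantially improved even for unions of cliques.

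## 1 Introduction

A common way to organize expression data is to join two genes by an edge when their profiles are similar. Measurement errors add false edges and delete true ones. One hopes that the true graph is structured enough for most of these errors to be found from the graph alone.

Ben-Dor, Shamir and Yakhini [7] made this precise. In their model the true graph is a disjoint union of cliques, and every pair is flipped independently with probability $\alpha<1/2$. They recovered cliques of linear size. Later algorithms reach size about $\sqrt n$ [9, 23], and there is evidence that polynomial time goes no further [18]. Missing all cliques below this size leaves about $n^{3/2}$ wrong pairs.

The similarity measures applied to real data in [7], Pearson correlation and $L_1$ distance, need not produce unions of cliques. Thresholding them produces *semi-algebraic* graphs, in which adjacency is decided by polynomial inequalities in two $d$-dimensional profiles. We ask how well such graphs can be corrected when the profiles are hidden and arbitrary. Three general approaches are available.

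- *Smoothing.* One averages similar rows of the adjacency matrix or truncates its spectrum [8, 28, 29]. These methods pay for covering the space of profiles. For rules with a sharp boundary their guarantees have the form $n^{2-O(1/d)}$.
- *Convex relaxation.* If the graph is the sign pattern of inner products of unit vectors with margin $\gamma$, then about $n/\gamma^2$ observations suffice [25]. But the best margin can be polynomially small already in dimension three [16].
- *Exhaustive search.* For sign matrices of constant rank, $O(n\log n)$ observations suffice in principle [24], but the known way to use them takes exponential time. Searching small blocks separately gives $n^{2-\delta}$ errors in time about $\exp(n^\delta)$.

More is known when the profiles follow a benign distribution [3], or when edge probabilities vary smoothly with a low-rank matrix [11]. For arbitrary profiles we know of no earlier algorithm that runs in time $\exp(n^{o(1)})$ and has an error exponent bounded away from 2 in all dimensions, even for coordinates of $O(\log n)$ bits.

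We describe such an algorithm. Fix the rule and $\varepsilon>0$, and let the coordinates be $B$-bit integers. Let $Q_0$ be any set of pairs, of which $m$ in expectation are observed at random, with noise. In time $\exp(O(B\log^c n))$ the algorithm, with high probability, errs on a fraction

$$O\left(\frac1{1-2\alpha}\sqrt{\frac{Bn^{1+\varepsilon}}m}\right)$$

of $Q_0$. For fixed $\alpha$, full observation and polylogarithmic $B$, this gives $O(n^{3/2+\varepsilon})$ errors in quasi-polynomial time. The dimension affects only $c$ and the hidden constants. The output is a graph close to the true one; the profiles themselves are not recovered.

The difficulty is that the pairs still in doubt may all lie extremely close to the boundary of the rule. Their true values can then be invisible to spectral tests (Proposition 3.3). Our main observation is that such a set of pairs itself carries information about the profiles. We cut it into pieces on which the random walk spreads out in $O(\log\log n)$ steps. In each piece, $B\log^{O(1)}n$ guesses determine a change of coordinates at *every* vertex, after which a constant fraction of the pairs have constant margin. As in the PCC algorithm of [7], we enumerate all guesses and keep the candidate closest to the input.

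Several ingredients have precedents. Rescaling to create a margin is due to Forster [14] and to Dunagan and Vempala [13], who apply one transformation to all points. Decomposing a graph into pieces on which enumeration is cheap is the strategy of Arora, Barak and Steurer [4]. Our pieces are an algorithmic version of the maximal subgraphs used by Tomon [26]. Their analysis uses the known links between small-set expansion, hypercontractivity and mixing [5, 12]. The outer loop combines the weights of AdaBoost [15] with noise-tolerant boosting by branching programs [17, 19]. The main new step is Lemma 2.6.

Section 2 presents the model, the algorithm and its analysis. Section 3 gives lower bounds, and Section 4 gives applications.

## 2 The Decoding Algorithm

### 2.1 The Probabilistic Model

We keep the independent errors of [7], enlarge the class of true graphs, and allow missing observations. The vertices are $1,\dots,n$, with $n\ge16$. A pair is written $uv$ with $u<v$.

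**Definition 2.1:**

(i) A *rule* $\Phi$ consists of a dimension $d$, integer polynomials $g_1,\dots,g_s$ in $(x,y)\in\mathbb R^d\times\mathbb R^d$, and a Boolean function of the $s$ tests $g_j(x,y)\ge0$.

(ii) Let $B\ge1$. A graph is a *$B$-bit $\Phi$-graph* if there are *profiles* $\omega_1,\dots,\omega_n\in\mathbb Z^d\cap[-2^B,2^B]^d$ such that $uv$ is an edge exactly when the rule accepts $(\omega_u,\omega_v)$. ∎

Unions of cliques arise from $d=1$ and the rule $x=y$.

**Definition 2.2:** Let $H$ be a graph, $Q_0$ a nonempty set of pairs, $0<q\le1$ and $0\le\alpha<1/2$. Put $\sigma_e=1$ if $e$ is an edge of $H$ and $\sigma_e=-1$ otherwise. In the model $\mathcal Q(H,Q_0,q,\alpha)$ we receive independent values $Y_e$, $e\in Q_0$, where

$$\mathbb P(Y_e=\sigma_e)=q(1-\alpha),\qquad \mathbb P(Y_e=-\sigma_e)=q\alpha,\qquad \mathbb P(Y_e=0)=1-q.$$

We write $m=q|Q_0|$. An *error* of a prediction $\hat\sigma\in\{\pm1\}^{Q_0}$ is a pair with $\hat\sigma_e\ne\sigma_e$. ∎

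The corruption process of [7] is the case in which $q=1$ and $Q_0$ contains all pairs.

### 2.2 The Algorithm

Logarithms are natural. Constants may depend on $\Phi$ and $\varepsilon$ only, and the exponent $c$ may increase from one occurrence to the next. We may assume that $1/\varepsilon$ is an integer.

We view a set of pairs as a bipartite graph in which $uv$ joins a left copy of $u$ to a right copy of $v$. Both copies of $v$ have profile $\omega_v$.

The algorithm is shown in Figure 1. It uses two deterministic procedures that do not look at $Y$. The first (Lemma 2.5) partitions a set of pairs into *pieces*. The second (Lemma 2.7) lists subsets of a piece, called *masks*. The constants $\rho$ and $\kappa$ come from Theorem 2.3 and Lemma 2.7.

---

**Decoding with Masks**

**Input:** $Q_0$, $Y$, $\Phi$, $B$, $\varepsilon$. Let $\gamma=\rho\kappa/2$ and $R=\lceil128\gamma^{-2}\log n\rceil$.

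**Procedure Split$(Q)$:** Let $\bar Y$ be the mean of $Y$ on $Q$. Partition $Q$ into pieces. For each piece:

- For every mask $M$ of the piece, apply Theorem 2.3 to the matrix with entries $Y_e-\bar Y$ on $M$ and 0 elsewhere. This gives a set $M\cap(S\times S')$.
- Keep the set on which $|\sum(Y_e-\bar Y)|$ is largest.

Return the function that equals the sign ($\pm1$) of this sum on each kept set, and 0 elsewhere.

**Algorithm:**

1. A *script* assigns one of the instructions YES, NO, UP, DOWN, SPLIT to every integer pair $(r,j)$ with $|j|\le r\le R$. Only YES and NO are allowed when $r=R$.
2. For every script, start with all pairs of $Q_0$ active and with score 0. In round $r=0,\dots,R$, divide the active pairs into *groups* by score. Apply instruction $(r,j)$ to the group $Q$ of score $j$:

   (a) YES or NO: predict $+1$ or $-1$, respectively, on $Q$, and deactivate $Q$.

   (b) UP, DOWN or SPLIT: add $+1$, $-1$ or the function Split$(Q)$, respectively, to the scores on $Q$.
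3. Among the resulting predictions, return one that maximizes $\sum_e\hat\sigma_eY_e$.

Figure 1: The decoding algorithm. It does not need to know $\alpha$ or $q$.

---

We use two known algorithms.

**Theorem 2.3:** *(Alon and Naor [1]) There are an absolute constant $\rho\in(0,1]$ and a deterministic polynomial time algorithm with the following property. Given a rational matrix $(a_{uv})$, it finds a row set $S$ and a column set $S'$ for which $|\sum_{S\times S'}a_{uv}|$ is at least $\rho$ times the maximum possible.*

**Theorem 2.4:** *(Collins [10]; see [6]) Given a bounded number of rational polynomials of bounded degree in $d$ variables, with $d$ fixed, $\mathbb R^d$ can be partitioned into a bounded number of connected cells on which all the polynomials have constant sign. An algebraic sample point of each cell can be computed in time polynomial in the bit length of the input. The sign of a rational polynomial of bounded degree at a pair of such points can also be computed in polynomial time.*

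### 2.3 Pieces

For a graph without isolated vertices, let $P$ be the transition operator of the simple random walk. Let $\pi$ be the distribution proportional to the degrees. Norms and inner products of functions are taken with respect to $\pi$, so $P$ is self-adjoint. Put

$$\tau=\lceil12\varepsilon^{-1}\log\log(4n)\rceil,\qquad t=2\tau.$$

**Lemma 2.5:** *There is an integer $\Lambda=\Lambda(\varepsilon)$ such that any set of pairs can be partitioned in polynomial time into pieces with two properties.*

*(i) If piece $i$ touches $n_i$ vertices, then $\sum_i n_i=O(n^{1+\varepsilon}\log n)$.*

*(ii) In each piece, $P^t(w',w)\le\Lambda\pi(w)$ for all its vertices $w,w'$.*

**Proof:** We extract the pieces one at a time. Let $e(W)$ be the number of unused edges inside a vertex set $W$, and call $e(W)/|W|^{1+\varepsilon}$ the *value* of $W$. Start with all $2n$ vertices. Pass to a nonempty subset of larger value as long as one of the following tests finds one.

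1. Delete one vertex.
2. If the first test fails, consider the walk on the unused edges inside $W$ and the functions $f_{w,j}=P^j(1_w/\pi(w))$, for $w\in W$ and $j\le t$. Try every union of two sets of the form $\{f_{w,j}>s\}$. We call these *level sets*.

Deleting a vertex of degree below $e(W)/|W|$ increases the value. So when the first test fails, the walk is defined and $\pi(w)\ge1/(2|W|)$ for all $w$. When both tests fail, the unused edges inside $W$ form the next piece. All of this takes polynomial time.

Suppose that piece $i$ has $e_i$ edges and that $E_i$ edges were unused before it. The value never decreased, so

$$n_i\le n_i^{1+\varepsilon}\le(2n)^{1+\varepsilon}e_i/E_i.$$

The sum $\sum_i e_i/E_i$ is at most the harmonic sum up to $E_1\le n^2$. This proves (i).

For (ii), let $S,S'$ be level sets in a finished piece, with $\pi(S)\le\pi(S')$. Their union has at most $4|W|\pi(S')$ vertices. Since the second test failed,

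$$\langle1_S,P1_{S'}\rangle\le\frac{e(S\cup S')}{e(W)}\le16\,\pi(S')^{1+\varepsilon}.$$

The left side is also at most $\pi(S)$. Put $a=(1+\varepsilon)/(2+\varepsilon)$. A weighted geometric mean of the two bounds gives

$$\langle1_S,P1_{S'}\rangle\le4\big(\pi(S)\pi(S')\big)^a.\tag{1}$$

Let $b=(a+\frac12)/2$ and $r=1/(1-b)$. Then $\frac12<b<a$ and $r/2\ge1+\varepsilon/6$. For $g\ge0$, Markov's inequality gives

$$\int_0^\infty\pi(g>s)^a\,ds\le\frac a{a-b}\|g\|_{1/b}.$$

Suppose that $g$ and $h$ are positive powers of functions $f_{w,j}$. Integrating (1) over their level sets, and using $1/b<2$, we obtain

$$\langle h,Pg\rangle\le c_1\|h\|_{1/b}\|g\|_2,\qquad c_1=4a^2/(a-b)^2.\tag{2}$$

Fix $w$, write $f_j=f_{w,j}$, and let $p\ge2$. Put $g=f_j^{p/2}$ and $k=f_{j+1}^{p/2}$. Jensen's inequality gives $k\le Pg$. Apply (2) with $h=k^{r-1}$. Since $(r-1)/b=r$, we get $\|k\|_r^r\le c_1\|k\|_r^{r-1}\|g\|_2$. Equivalently,

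$$\|f_{j+1}\|_{pr/2}\le c_1^{2/p}\|f_j\|_p.$$

Iterate this $\tau$ times, starting from $j=\tau$ and $p=2$. The product of the constants is at most $c_2=c_1^{r/(r-2)}$. The final exponent is at least $\log(4n)$, and $\pi\ge1/(4n)$ everywhere. Hence

$$\|f_t\|_\infty\le3c_2\|f_\tau\|_2.$$

Self-adjointness gives $f_t(w)=\|f_\tau\|_2^2$. Therefore $\|f_\tau\|_2\le3c_2$ and $\|f_t\|_\infty\le9c_2^2$. Since $f_t(w')=P^t(w',w)/\pi(w)$, we may take $\Lambda=\lceil9c_2^2\rceil$. ∎

### 2.4 Frames and Masks

Let $F=\prod_j(2g_j+1)$. At integer points $|F|\ge1$, and $g_j\ge0$ is equivalent to $2g_j+1>0$. At real points we evaluate the rule with the tests $2g_j+1>0$. It is then constant on every connected set on which $F$ does not vanish.

Let $\chi(x)\in\mathbb R^D$ list all monomials in $x$ of degree at most $\deg F$. One of them is 1, so $\chi(x)\ne0$. There is a nonzero integer matrix $C$ with

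$$F(x,y)=\chi(x)^{\mathsf T}C\chi(y).$$

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

A *frame* for a piece assigns an invertible rational $D\times D$ matrix $A_w$ to each of its vertices. For a vertex $w$ and an edge $uv$, define

$$z_w(x)=\frac{A_w^{-1}\chi(x)}{|A_w^{-1}\chi(x)|},\qquad K_{uv}=\frac{A_u^{\mathsf T}CA_v}{|A_u^{\mathsf T}CA_v|},\qquad K_{vu}=K_{uv}^{\mathsf T}.$$

The *margin* of $uv$ at $(x,y)$ is

$$\mu_{uv}(x,y)=z_u(x)^{\mathsf T}K_{uv}z_v(y)=\frac{F(x,y)}{|A_u^{-1}\chi(x)|\,|A_u^{\mathsf T}CA_v|\,|A_v^{-1}\chi(y)|}.\tag{3}$$

It lies in $[-1,1]$ and vanishes exactly where $F$ does.

**Lemma 2.6:** *Given a piece $Q$, one can compute in time $\exp(O(B\log^cn))$ a list of frames with the following property. For every choice of $B$-bit profiles, some frame on the list satisfies*

$$\frac1{|Q|}\sum_{uv\in Q}\mu_{uv}(\omega_u,\omega_v)^2\ge\frac1{64D^2}.\tag{4}$$

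**Proof:** We define a small set of moves on frames, without reference to the profiles. We then show that whenever (4) fails, some move lowers a potential.

*1. The moves.* A *field* $Z$ assigns a real $D\times D$ matrix $Z_w$ to each vertex. Give fields the inner product

$$\langle Z,Z'\rangle=\sum_w\pi(w)\operatorname{tr}(Z_w^{\mathsf T}Z'_w)$$

and the corresponding norm $\|\cdot\|$. The current frame defines an operator on fields:

$$(TZ)_w=\frac1{\deg w}\sum_{w'\sim w}K_{ww'}Z_{w'}K_{ww'}^{\mathsf T}.$$

It is self-adjoint because $K_{w'w}=K_{ww'}^{\mathsf T}$. Its coefficients are rational because each $K$ occurs twice.

A move is specified by a vertex $w$, indices $i,j\le D$ and a sign. Let $\delta$ be the field whose only nonzero entry is $1/\pi(w)$, in position $(i,j)$ at $w$. Put $Z=\pm T^t\delta$. Since $|KNK^{\mathsf T}|\le|N|$ whenever $|K|=1$, Lemma 2.5(ii) gives

$$|Z_{w'}|\le P^t(w',w)/\pi(w)\le\Lambda\quad\text{for all }w'.\tag{5}$$

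Set

$$\theta=(256D^2)^{-t},\qquad h=\theta/(10D\Lambda^2).$$

The move replaces every $A_{w'}$ by $A_{w'}(I+hZ_{w'})$. By (5), the result is again a frame.

*2. The potential.* Fix the profiles, and abbreviate $z_w=z_w(\omega_w)$ and $\mu_{uv}=\mu_{uv}(\omega_u,\omega_v)$. Let

$$\Psi=-\frac1{|Q|}\sum_{uv\in Q}\log|\mu_{uv}|.$$

Always $\Psi\ge0$. For the identity frame, (3) and $|F|\ge1$ give $\Psi=O(B)$.

Suppose that $|z|=|K|=1$ and $|N|,|N'|\le y\le1/4$. Expanding the squares in the inequality $\log s\le(s^2-1)/2$ gives

$$\log|(I+N)^{-1}z|\le-z^{\mathsf T}Nz+3y^2,$$

$$\log|(I+N)^{\mathsf T}K(I+N')|\le\operatorname{tr}(N^{\mathsf T}KK^{\mathsf T})+\operatorname{tr}(N'^{\mathsf T}K^{\mathsf T}K)+4y^2.$$

Define two fields by

$$X_w=z_wz_w^{\mathsf T},\qquad J_w=\frac1{\deg w}\sum_{w'\sim w}K_{ww'}K_{ww'}^{\mathsf T}.$$

Apply the two inequalities to the three factors in the denominator of (3), with $y=h\Lambda$, and average over the edges. A move with field $Z$ leads to a potential $\Psi'$ with

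$$\Psi'-\Psi\le-2h\langle Z,X-J\rangle+10h^2\Lambda^2.\tag{6}$$

*3. A lower bound that holds in every frame.* We claim that

$$\langle J,TJ\rangle\ge1/(32D^2).\tag{7}$$

Each $J_w$ is positive semidefinite with trace 1. Let $\Pi_w$ project onto its eigenvectors with eigenvalue at least $1/(4D)$. The average of $|(I-\Pi_w)K_{ww'}|^2$ over the neighbors $w'$ equals $\operatorname{tr}((I-\Pi_w)J_w)$, which is at most $1/4$. Moreover,

$$|\Pi_uK_{uv}\Pi_v|^2\ge1-|(I-\Pi_u)K_{uv}|^2-|(I-\Pi_v)K_{vu}|^2.$$

So the average of the left side over the edges is at least $1/2$. Since $J_w\succeq\Pi_w/(4D)$,

$$\operatorname{tr}(J_uK_{uv}J_vK_{uv}^{\mathsf T})\ge|\Pi_uK_{uv}\Pi_v|^2/(16D^2).$$

Averaging over the edges proves (7).

*4. A good move exists.* The left side of (4) equals $\langle X,TX\rangle$. Suppose that (4) fails, and put $G=X-J$. By (7) and self-adjointness,

$$|\langle TG,X+J\rangle|=|\langle X,TX\rangle-\langle J,TJ\rangle|\ge1/(64D^2).$$

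Both $X$ and $J$ have norm at most 1. Thus $\|TG\|\ge1/(128D^2)$ and $\|G\|\le2$. Jensen's inequality in an eigenbasis of $T$ gives

$$\|T^tG\|\ge\|TG\|^t/\|G\|^{t-1}\ge\theta.$$

Hence some entry $(i,j)$ of some matrix $(T^tG)_w$ has absolute value at least $\theta/D$. For the corresponding $\delta$, this entry is $\langle\delta,T^tG\rangle=\langle T^t\delta,G\rangle$. With the appropriate sign, the move has $\langle Z,G\rangle\ge\theta/D$. By (6), it lowers $\Psi$ by at least $\theta^2/(10D^2\Lambda^2)$.

*5. The list.* It follows that a frame satisfying (4) can be reached from the identity in at most $\ell=O(B\theta^{-2})$ moves. Since $t=O(\log\log n)$, we have $\ell=O(B\log^cn)$. List all frames reachable in at most $\ell$ moves.

There are at most $4nD^2$ choices per move. In exact rational arithmetic, a move multiplies bit lengths by at most $n^{O(t)}$. The total time is therefore $n^{O(t\ell)}=\exp(O(B\log^cn))$. ∎

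In a semi-algebraic graph one can always find two sets of linear size between which all pairs are edges or all are non-edges [2]. The next lemma is an analogue of this fact inside a piece, however sparse the piece may be.

**Lemma 2.7:** *There is a constant $\kappa\in(0,1)$ with the following property. Given a piece $Q$, one can compute in time $\exp(O(B\log^cn))$ a list of masks $M\subseteq Q$. For every $B$-bit $\Phi$-graph there are a listed mask $M$ and vertex sets $S,S'$ such that $M\cap(S\times S')$ has at least $\kappa|Q|$ pairs, and these pairs are either all edges or all non-edges.*

**Proof:** Put $\eta=1/(12D)$. Fix a frame from Lemma 2.6 and a vertex $w$. Let $a_1(x),\dots,a_D(x)$ be the coordinates of $A_w^{-1}\chi(x)$. Apply Theorem 2.4 to the polynomials

$$a_i-\frac k{60D^2}\,a_j,\qquad i,j\le D,\quad k\in\mathbb Z,\quad|k|\le60D^2.$$

This gives at most $L=O(1)$ connected cells, with sample points $x_{w,1},\dots,x_{w,L}$. We repeat cells if there are fewer than $L$.

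On each cell, one fixed coordinate $a_j$ has the largest absolute value, and every ratio $a_i/|a_j|$ varies by at most $1/(60D^2)$. Normalization is 1-Lipschitz on vectors of length at least 1. So $z_w$ varies by at most $\eta/5$ on a cell, and $\mu_{uv}$ varies by at most $2\eta/5$ on a product of two cells.

For every listed frame, all $l,l'\le L$, and each truth value $b$, list the mask

$$M=\{uv\in Q:\ |\mu_{uv}(x_{u,l},x_{v,l'})|\ge\eta/2\text{ and the rule has value }b\text{ at }(x_{u,l},x_{v,l'})\}.$$

Now fix the profiles and a frame satisfying (4). Let $S_l$ consist of the left vertices whose profile lies in their $l$-th cell. Define $S'_{l'}$ likewise on the right.

If $uv\in M\cap(S_l\times S'_{l'})$, then $|\mu_{uv}|\ge\eta/10$ throughout the product of the two cells. That product is connected and $F$ does not vanish on it. Hence the rule has value $b$ at $(\omega_u,\omega_v)$.

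By (4), at least $|Q|/(128D^2)$ pairs have $\mu_{uv}(\omega_u,\omega_v)^2\ge1/(128D^2)\ge\eta^2$. For each of them, the margin at the sample points of its cells has absolute value at least $3\eta/5$. Each therefore lies in one of the $2L^2$ sets $M\cap(S_l\times S'_{l'})$. We may take $\kappa=1/(256D^2L^2)$. ∎

### 2.5 Analysis of the Algorithm

The guarantee also holds when the true graph violates the rule on some pairs.

**Theorem 2.8:** *Fix a rule $\Phi$ and $\varepsilon>0$. Let $H$ agree with some $B$-bit $\Phi$-graph on all but $\Delta$ pairs of $Q_0$, and draw $Y$ from $\mathcal Q(H,Q_0,q,\alpha)$. The algorithm of Figure 1, run with parameter $\varepsilon/2$, takes time $\exp(O(B\log^cn))$. With probability at least $1-e^{-n}$ it makes*

$$O\left(\frac{|Q_0|}{1-2\alpha}\sqrt{\frac{Bn^{1+\varepsilon}}m}+\Delta\log n\right)$$

*errors. The exponent $c$ and the hidden constants depend only on $\Phi$ and $\varepsilon$.*

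**Proof:** There are at most $5^{(R+1)^2}=\exp(O(\log^2n))$ scripts, so the running time follows from Lemmas 2.5 and 2.7. We analyze the algorithm with parameter $\varepsilon$ and allow a polylogarithmic factor in the first error term. Halving $\varepsilon$ then removes this factor.

*1. One event controls all the noise.* Call a function *admissible* for $Q$ if it vanishes outside $Q$ and has the form $\pm1_{M\cap(S\times S')}$ on each piece of $Q$, with $M$ a listed mask. By Lemmas 2.5(i) and 2.7, there are at most $\exp(O(Bn^{1+\varepsilon}\log^cn))$ such functions.

A *virtual run* executes a script, but uses an arbitrary admissible function in place of each output of Split. The set of virtual runs does not depend on $Y$. Let $\mathcal F$ contain, for every virtual run, the indicators of its groups, all admissible functions for these groups, and its final prediction. A run has at most $(R+1)^2$ groups. Hence $|\mathcal F|\le e^N$ for some $N$ with $2n\le N=O(Bn^{1+\varepsilon}\log^cn)$.

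If $m<N$, the error bound is trivial, so assume $m\ge N$. Put

$$\beta=q(1-2\alpha),\qquad\xi=Y-\beta\sigma,\qquad\nu=4\sqrt{mN}.$$

The $\xi_e$ are independent and centered, with $|\xi_e|\le2$ and variance at most $q$. By Bernstein's inequality, each $f\in\mathcal F$ satisfies $|\sum f\xi|\le\nu$ except with probability $2e^{-2N}$. Thus, with probability at least $1-e^{-n}$,

$$\Big|\sum_ef_e\xi_e\Big|\le\nu\quad\text{for all }f\in\mathcal F.\tag{8}$$

Assume (8) from now on.

*2. Split separates the two signs.* Consider a group $Q$ with $N_+$ edges and $N_-$ non-edges of $H$. Let $N_{\min}=\min(N_+,N_-)$, and let $\bar\sigma$ be the mean of $\sigma$ on $Q$. Let $\Delta_Q$ count the pairs of $Q$ on which $H$ differs from the given $\Phi$-graph. Call $Q$ *mixed* if

$$N_{\min}>\frac{4\nu/\beta+2\Delta_Q}{\rho\kappa}.\tag{9}$$

In each piece take the set supplied by Lemma 2.7, with the sign it has in the $\Phi$-graph. This gives an admissible function $f^*$ supported on at least $\kappa|Q|$ pairs. Since $1-|\bar\sigma|=2N_{\min}/|Q|$,

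$$\sum_Qf^*(\sigma-\bar\sigma)\ge2\kappa N_{\min}-2\Delta_Q.$$

For every admissible $f$, applying (8) to $f$ and to $1_Q$ gives

$$\Big|\sum_Qf(Y-\bar Y)-\beta\sum_Qf(\sigma-\bar\sigma)\Big|\le2\nu.$$

Now let $f=\text{Split}(Q)$. Theorem 2.3, applied piece by piece, gives $\sum f(Y-\bar Y)\ge\rho\sum f^*(Y-\bar Y)$. If $Q$ is mixed, these inequalities yield

$$\sum_Qf(\sigma-\bar\sigma)\ge2\rho\kappa N_{\min}-2\Delta_Q-4\nu/\beta\ge\rho\kappa N_{\min}.$$

Let $f_+$ and $f_-$ be the means of $f$ on the edges and on the non-edges in $Q$. The left side equals $(2N_+N_-/|Q|)(f_+-f_-)$, and $N_+N_-/|Q|\le N_{\min}$. Therefore

$$f_+-f_-\ge\rho\kappa/2=\gamma.\tag{10}$$

*3. Some script is good.* We construct it round by round. A group that is not mixed receives YES or NO, according to its majority sign.

Give an active pair $e$ of score $j$ the weight $\exp(-\gamma\sigma_ej/8)$. In a mixed group, let $W_+$ and $W_-$ be the total weights of the edges and of the non-edges, and let $W=W_++W_-$. If $|W_+-W_-|\ge\gamma W/4$, choose UP or DOWN according to the sign of $W_+-W_-$. Otherwise choose SPLIT. In the latter case (10) gives

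$$W_+f_+-W_-f_-\ge\tfrac12W(f_+-f_-)-|W_+-W_-|\ge\gamma W/4.$$

So in every case the increment $f$ of the scores satisfies $\sum_{e\in Q}\text{weight}(e)\,\sigma_ef_e\ge\gamma W/4$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, the new weight of the pairs of this group is at most

$$W(1-\gamma^2/32+\gamma^2/64)=W(1-\gamma^2/64).$$

The total weight starts below $n^2/2$. At the start of round $R$ the active weight is therefore at most $1/2$. A group containing both signs has weight at least 2. Hence no group is mixed in round $R$, and the script is legal.

A deactivated group contributes $N_{\min}$ errors, and it violates (9). There are at most $(R+1)^2$ groups, and those of one round are disjoint. The number of errors of this script is thus at most

$$\frac{4(R+1)^2\nu/\beta+2(R+1)\Delta}{\rho\kappa}.\tag{11}$$

*4. The final selection.* A candidate $\hat\sigma$ with $k$ errors has

$$\sum\hat\sigma Y=\beta(|Q_0|-2k)+\sum\hat\sigma\xi.$$

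By (8), the selected candidate has at most $\nu/\beta$ more errors than (11). Finally, $R=O(\log n)$ and

$$\frac\nu\beta=\frac{4|Q_0|}{1-2\alpha}\sqrt{\frac Nm}.$$

This proves the theorem. ∎

## 3 Lower Bounds

### 3.1 Evidence That the Rate Is Tight

Both results in this subsection concern unions of cliques, and both adapt known arguments. The first uses the cumulant method of Schramm and Wein [22], applied to block models in [20]. It allows polynomials of degree $n^{\Omega(1)}$, well above the polylogarithmic degree usually taken as a model of quasi-polynomial time.

**Proposition 3.1:** *Fix $\alpha\in(0,1/2)$ and $\varepsilon\in(0,1)$. Let $Q_0$ contain all pairs, let $1/n\le q\le n^{-\varepsilon}$, and put $k=\lceil\sqrt{qn^{1+\varepsilon}}\rceil$. Place each vertex independently and uniformly in one of $k$ cliques, and let $x$ indicate that vertices 1 and 2 share a clique. Suppose that an estimator of $x$ is, for each set of observed pairs, a polynomial of degree at most $\ell=n^{\varepsilon/7}$ in the observed values. Then its mean squared error is at least*

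$$(1-o(1))/k=\Omega\big(\sqrt{n^{1-\varepsilon}/m}\big).$$

**Proof:** For a set $E$ of pairs, let $\kappa_E$ be the joint cumulant of $x$ and the true edge indicators of the pairs in $E$. The bound of [22] for binary observations states that, given the observed set $\Gamma$, the mean squared error is at least

$$\mathbb Ex^2-\sum_{E\subseteq\Gamma,\ |E|\le\ell}\Big(\frac{1-2\alpha}\alpha\Big)^{2|E|}\kappa_E^2.$$

Here $\mathbb Ex^2=1/k$, and the empty set contributes $1/k^2$.

Let $|E|=j\ge1$. The cumulant vanishes unless $E\cup\{12\}$ is connected. In that case it has $v\le j+2$ vertices. Every product of moments in the cumulant formula is then at most $k^{1-v}$, so $|\kappa_E|\le(j+1)^{j+1}k^{1-v}$. The expected number of such sets inside $\Gamma$ is at most $n^{v-2}v^{2j}q^j$.

The expected contribution of the nonempty sets is therefore at most

$$\frac1{k^2}\sum_{1\le j\le\ell}\ \sum_{v=2}^{j+2}\Big(\frac{nq}{k^2}\Big)^{v-2}q^{j-v+2}\big(O_\alpha(\ell^6)\big)^j.$$

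Both $nq/k^2$ and $q$ are at most $n^{-\varepsilon}$, so this is $o(1/k^2)$. ∎

For full observation we use the padding reduction of [18]. The planted clique conjecture states the following for each fixed $\delta>0$. No polynomial time algorithm distinguishes, with probability $1-o(1)$, between $G(N,1/2)$ and the same graph with a planted clique of size $\lfloor N^{1/2-\delta}\rfloor$.

**Proposition 3.2:** *Fix $\alpha\in[1/3,1/2)$ and $\varepsilon\in(0,1/2)$, and let all pairs be observed. Under the planted clique conjecture, no polynomial time algorithm makes at most $n^{3/2-\varepsilon}$ errors with probability $1-o(1)$ on every union of cliques.*

**Proof:** Take an instance with clique size $s=\lfloor N^{1/2-\varepsilon/2}\rfloor$. Keep each edge with probability $1-\alpha$, and turn each non-edge into an edge with probability $3\alpha-1$. The densities become $1-\alpha$ inside the clique and $\alpha$ elsewhere.

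Add $N$ vertices forming $\lfloor N/s\rfloor$ further clusters of size $s$ and some singletons. Generate the new pairs from the model, permute the vertices at random, and run the algorithm.

In the planted case, the original clique is exchangeable with the added clusters. The average number of errors at a vertex of these clusters is $O(N^{1/2-\varepsilon})=o(s)$. So, with probability $1-o(1)$, some output neighborhood differs from the planted clique in $o(s)$ vertices. Its restriction to the original graph has at least $s/2$ vertices and density at least $0.9$. With probability $1-o(1)$, $G(N,1/2)$ has no such set. ∎

Proposition 3.2 concerns polynomial time only. We do not prove that the exponent $3/2$ is optimal for quasi-polynomial time under full observation.

### 3.2 Why Spectral Accuracy Is Not Enough

Under full observation with constant $\alpha>0$, the noise matrix has spectral norm of order $\sqrt n$. Knowing the true adjacency matrix to this accuracy does not give any error exponent below 2 that is uniform over rules.

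**Proposition 3.3:** *For every $\varepsilon\in(0,1/2)$ there is a rule $\Phi$ with the following property. For large $n$, there are two $O(\log n)$-bit $\Phi$-graphs on $2n$ vertices that differ in $\Omega(n^{2-\varepsilon})$ pairs, while their adjacency matrices differ by $o(\sqrt n)$ in spectral norm.*

**Proof:** Put $k=\lceil1/\varepsilon\rceil$, $d=2k+4$ and $\delta=1/\lceil n^\varepsilon\rceil$. For $0\le j<2^k$, let $\varphi$ equal $+1$ or $-1$ on $[j\delta,(j+1)\delta)$, according as the binary digit sum of $j$ is even or odd. Let $\varphi$ vanish elsewhere. Its Fourier transform is that of $1_{[0,\delta)}$ multiplied by $\prod_{j<k}(1-e^{-2\pi i2^j\delta\theta})$. Hence $|\hat\varphi(\theta)|=O(\delta^{k+1}|\theta|^k)$.

On $[0,1]^d\times[-d,d]$, with the uniform probability measure, consider the kernel

$$W((x,a),(y,b))=\varphi(\langle x,y\rangle+a+b).$$

By Plancherel's theorem, the kernel $e^{2\pi i\theta(\langle x,y\rangle+a+b)}$ has operator norm at most $\min(1,|\theta|^{-d/2})$. Fourier inversion gives $\|W\|=O(\delta^{k+1})=O(1/n)$.

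Round all coordinates down to multiples of $n^{-4}$. This changes $W$ on a set of measure $O(n^{-4})$, so the norm bound persists. The rounded kernel has $n^{O(1)}$ rows and columns. Each row and column has an $O(\delta)$ fraction of nonzero entries, and the overall fraction is $\Omega(\delta)$.

Sample $n$ columns and then $n$ rows independently. We use the matrix Chernoff bound [27]: independent vectors $v_j$ in dimension $n^{O(1)}$ with $|v_j|^2\le L$ satisfy, with high probability,

$$\Big\|\sum v_jv_j^{\mathsf T}\Big\|=O\Big(\Big\|\mathbb E\sum v_jv_j^{\mathsf T}\Big\|+L\log n\Big).$$

Applied to the sampled columns as elements of $L^2$, it bounds the norm of their Gram matrix by $O(\delta\log n)$. This Gram matrix is the second moment matrix of a random row restricted to the sampled columns. By the scalar Chernoff bound, with high probability every restricted row has $O(n\delta)$ nonzero entries. A second application shows that the sampled matrix has squared norm $O(n\delta\log n)=o(n)$. By Chebyshev's inequality it has $\Omega(n^2\delta)$ nonzero entries.

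Take the two bipartite graphs formed by the entries $+1$ and by the entries $-1$. To obtain both from one rule, scale the coordinates by $n^4$. Then append to each profile the numbers $n^4$ and $1/\delta$, a bit for its side, and a bit selecting the graph. ∎

## 4 Applications

### 4.1 Co-Expression Graphs and Geometric Graphs

The condition that two profiles have Pearson correlation above a fixed rational threshold becomes a rule after checking signs, squaring and clearing denominators. A bound on $L_1$ or Euclidean distance is also a rule; a radius that varies with $n$ can be stored as an extra coordinate. Intersection of balls, boxes or segments gives further examples.

**Corollary 4.1:** *Fix a rule $\Phi$, $\alpha<1/2$ and $\varepsilon>0$, and let $B$ be polylogarithmic in $n$. Flip every pair of a $B$-bit $\Phi$-graph independently with probability $\alpha$. From the result one can compute in quasi-polynomial time a graph that, with probability at least $1-e^{-n}$, differs from the original in $O(n^{3/2+\varepsilon})$ pairs.*

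**Proof:** Apply Theorem 2.8 with $q=1$, $\Delta=0$ and all pairs in $Q_0$. ∎

### 4.2 Completing Sign Matrices

Consider an $n\times n$ table, such as genes against conditions, whose entry $(u,v)$ records whether $\langle a_u,b_v\rangle\ge0$. This is the prediction model of Srebro, Alon and Jaakkola [24].

**Corollary 4.2:** *Fix $d$, $\alpha<1/2$ and $\varepsilon>0$. Let the hidden vectors $a_u,b_v\in\mathbb Z^d$ have polylogarithmic bit length, let $Q_0$ be any given set of entries, and let $0<\delta<1$. Observe each entry of $Q_0$ independently with probability $q$, and flip it independently with probability $\alpha$. If $q|Q_0|\ge n^{1+\varepsilon}/\delta^2$, then a quasi-polynomial time algorithm predicts all but an $O(\delta)$ fraction of $Q_0$ with high probability.*

**Proof:** Treat the rows and columns as $2n$ vertices, rows first, and apply Theorem 2.8 with $\varepsilon/2$. ∎

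The dependence on $n$ is optimal up to the factor $n^\varepsilon$. Even for $d=1$, a row with no observation cannot be predicted.

Real unit vectors with margin $\gamma\le1/2$ on $Q_0$ can be rounded to $O(\log(1/\gamma))$ bits without changing any sign there. In fixed dimension, and for constant accuracy, Theorem 2.8 therefore replaces the sample bound $n/\gamma^2$ by $n^{1+\varepsilon}\log(1/\gamma)$. The price is a running time of $(1/\gamma)^{\operatorname{polylog}n}$.

## 5 Discussion

We have shown that the accuracy reachable for corrupted unions of cliques does not depend on transitivity. For coordinates of polylogarithmic length and in quasi-polynomial time, every fixed polynomial rule admits $O(n^{3/2+\varepsilon})$ errors. The algorithm is not practical: its constants, and the exponent $c$, grow with the dimension.

Three questions remain open. The first is whether polynomial time suffices for $B=O(\log n)$. By Proposition 3.2, a positive answer would give the optimal polynomial time exponent under the planted clique conjecture. The main obstacle is the enumeration in Lemma 2.6.

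The second is whether the restriction on bit length can be removed. It is a real restriction, since some disk graphs require exponentially long coordinates [21].

The third concerns the noise. As in [7], we assumed that errors on different pairs are independent. Errors caused by measuring each profile inaccurately are dependent, and our analysis covers them only through the term $\Delta\log n$.

## References

[1] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 35, 2006.

[2] N. Alon, J. Pach, R. Pinchasi, R. Radoičić, and M. Sharir. Crossing patterns of semi-algebraic sets. *J. Combin. Theory Ser. A*, 111, 2005.

[3] E. Araya and Y. De Castro. Latent distance estimation for random geometric graphs. In *NeurIPS*, 2019.

[4] S. Arora, B. Barak, and D. Steurer. Subexponential algorithms for unique games and related problems. *J. ACM*, 62, 2015.

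[5] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. In *STOC*, 2012.

[6] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[7] A. Ben-Dor, R. Shamir, and Z. Yakhini. Clustering gene expression patterns. *J. Comput. Biol.*, 6, 1999.

[8] S. Chatterjee. Matrix estimation by universal singular value thresholding. *Ann. Statist.*, 43, 2015.

[9] S. Cole, S. Friedland, and L. Reyzin. A simple spectral algorithm for recovering planted partitions. arXiv:1503.00423.

[10] G. E. Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. In *Automata Theory and Formal Languages*, LNCS 33, 1975.

[11] M. Davenport, Y. Plan, E. van den Berg, and M. Wootters. 1-bit matrix completion. *Information and Inference*, 3, 2014.

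[12] P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.*, 6, 1996.

[13] J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *Math. Program.*, 114, 2008.

[14] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*, 65, 2002.

[15] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. System Sci.*, 55, 1997.

[16] H. Hatami, K. Hosseini, and S. Lovett. Sign rank vs discrepancy. In *CCC*, 2020.

[17] A. Kalai and R. Servedio. Boosting in the presence of noise. *J. Comput. System Sci.*, 71, 2005.

[18] P. Kothari, S. Vempala, A. Wein, and J. Xu. Is planted coloring easier than planted clique? In *COLT*, 2023. arXiv:2303.00252.

[19] P. Long and R. Servedio. Martingale boosting. In *COLT*, 2005.

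[20] Y. Luo and C. Gao. Computational lower bounds for graphon estimation via low-degree polynomials. *Ann. Statist.*, 52, 2024.

[21] C. McDiarmid and T. Müller. Integer realizations of disk and segment graphs. *J. Combin. Theory Ser. B*, 103, 2013.

[22] T. Schramm and A. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 50, 2022.

[23] R. Shamir and D. Tsur. Improved algorithms for the random cluster graph model. *Random Structures Algorithms*, 31, 2007.

[24] N. Srebro, N. Alon, and T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. In *NIPS*, 2004.

[25] N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. In *COLT*, 2005.

[26] I. Tomon. Robust (rainbow) subdivisions and simplicial cycles. *Advances in Combinatorics*, 2024.

[27] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

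[28] J. Xu. Rates of convergence of spectral methods for graphon estimation. In *ICML*, 2018.

[29] Y. Zhang, E. Levina, and J. Zhu. Estimating network edge probabilities by neighbourhood smoothing. *Biometrika*, 104, 2017.
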